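# A deflected target value method with an optimal last-iterate rate for nondifferentiable convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a variable target value method that uses deflected subgradient directions to minimize a finite convex function over a closed convex set on which the minimum is attained. It needs no information on the optimal value, the distance to a solution, the subgradient norms, or the number of iterations. The deflection parameter is controlled by the method. Let $r>0$ be an arbitrary initial scale, $D$ the initial distance to the solution set plus $r$, and $G_k$ the largest subgradient norm seen by iteration $k$. We prove that the error of every iterate $x_k$ is $O\big(G_kD\,(k^{-1/2}+k^{-1}\log(D/r))\big)$, and that the iterates converge to an optimal solution. The optimal order $G_kD/\sqrt k$ therefore holds at every iteration beyond $\log^2(D/r)$. We also prove that no deterministic first-order method has a dimension-free guarantee of this kind with a threshold of smaller order.

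*Keywords:* Nondifferentiable optimization; Deflected subgradient method; Variable target value; Last-iterate convergence; Oracle complexity

## 1. Introduction

We study the problem

$$\text{NDO: Minimize } \{f(x): x\in X\},\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex and $X$ is closed and convex. Throughout, the set $X^*$ of optimal solutions is assumed to be nonempty, and $f^*$ denotes the optimal value.

A deflected subgradient method for (1) computes $g_k\in\partial f(x_k)$ and sets

$$x_{k+1}=P_X[x_k+\lambda_kd_k],\qquad d_k=-g_k+\psi_kd_{k-1},\tag{2}$$

where $P_X$ is the projection onto $X$ and $\psi_k\ge0$ (see [2,23]). A common step-length, going back to Polyak [21], is

$$\lambda_k=\beta_k\,\frac{f(x_k)-w_k}{\|d_k\|^2},\tag{3}$$

where the target value $w_k$ stands in for the unknown $f^*$.

Sherali, Choi and Tuncbilek [22] introduced a method of this type, called VTVM, that requires no bound on $f^*$. Their main theorem states that, for bounded subgradients and directions, the incumbent values converge to within a preset tolerance $\varepsilon$ of $f^*$. It gives no rate and says nothing about the iterates themselves. Further convergence results for target value methods appear in [5,7,15], and Kiwiel et al. [12] give efficiency estimates for ballstep controls. In a recent review of target value rules, Kunstner et al. [14] observe that none of them preserves the rate that Polyak's rule achieves when $f^*$ is known.

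To describe the known rates, let $r>0$ be a length supplied by the user, put

$$D=\operatorname{dist}(x_1,X^*)+r,$$

and let $G$ bound the subgradient norms. The best possible dimension-free order of the error after $k$ evaluations is $GD/\sqrt k$ [18]. When $D$ is unknown, this order is attained asymptotically in [6], within a factor $\sqrt{\log(D/r)}$ in [16], and within a factor $\sqrt{\log\log(D/r)}$ for a given budget in [3]. Parameter-free bundle and restart schemes that exploit growth conditions are given in [11,26]. These results concern an averaged or a selected point.

The work closest to ours bounds the error at *every* point at which $f$ is evaluated. Nesterov and Shikhman [19] obtain the order $G(D^2/r)/\sqrt k$, which is optimal only if $r$ is comparable to $D$. Momentum methods attain the optimal order when they are tuned to a bounded $X$ [24] or are given the optimal value [8]. For unknown $D$ and known $G$, Cutkosky's conversion [4], applied to coin-betting methods [9,20], yields $GD\sqrt{\log(kD/r)/k}$. For the pure subgradient method, no predetermined sequence of step-lengths gives the order $1/\sqrt k$ at every iterate [13].

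Our purpose is to obtain the optimal order at every iterate without knowing $f^*$, $D$ or $G$. With $G_k=\max_{i\le k}\|g_i\|$, the method proposed here satisfies

$$f(x_k)-f^*=O\left(G_kD\Big(\frac1{\sqrt k}+\frac{\log(D/r)}{k}\Big)\right)\quad\text{for all }k\ge1.\tag{4}$$

Its iterates converge to an optimal solution, and they converge faster under a growth condition whose constants need not be known. We also show that the second term in (4) is unavoidable for deterministic first-order methods. To our knowledge, both (4) and this lower bound are new.

The framework differs from that of [22] in two respects. First, the deflection parameter is restricted; Remark 2 shows that the theorem of [22] also needs some restriction. Second, when $X\ne\mathbb R^n$, we deflect along the previous direction as actually realized after projection, as in projected momentum methods [24]. Our results are theoretical, and the constants have not been optimized.

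Section 2 states the algorithm, Section 3 contains its convergence analysis, and Section 4 proves the lower bound.

## 2. The algorithm CTVM

The ceiling-controlled target value method (CTVM) maintains a *ceiling* above the current objective value. The target lies below the current value by a fraction of the headroom, that is, of the distance to the ceiling. At each inner iteration the ceiling is lowered by slightly less than the decrease being aimed at. If the direction delivers nearly this decrease, the headroom grows and the steps lengthen. Otherwise the direction is corrected by the new subgradient, which reduces a bound on its norm. A new outer loop begins only when a subgradient exceeds the current norm estimate. The method never restarts from an earlier point.

Several ingredients are borrowed. The descent test and the shortening of the direction follow Wolfe's conjugate subgradient method [25]. Directions are formed by convex combinations, as in [1,5]. Making the step proportional to an accumulated surplus is the idea of coin betting [20].

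**Notation:**

- For iteration $k$: $f_k=f(x_k)$, $g_k\in\partial f(x_k)$, $d_k$ is the direction, and $\bar d_k$ is the realized direction.
- Levels: $w_k$ is the target, and $c_k$ and $\bar c_k$ are the ceilings before and after the step. We write $\omega_k=c_k-f_k$ and $\delta_k=f_k-w_k$.
- For the current outer loop: $j$ is its first iteration, $M$ is its norm estimate, $t_k$ is a counter of corrections, and $s_k$ is a bound on $\|d_k\|$.

**Algorithm (CTVM)**

*Initialization.* Choose $x_1\in X$, $r>0$ and $q\ge12$ (for instance, $q=12$). Evaluate $f_1$ and $g_1$. If $g_1=0$, stop, since $x_1$ is optimal. Otherwise put $k=1$ and go to Step 3.

*Step 1 (Inner iteration).* Compute

$$s_k=\frac{qM}{\sqrt{t_k}},\qquad w_k=f_k-\frac{s_k}{4M}(c_k-f_k),\qquad \lambda_k=\frac{f_k-w_k}{s_k^2},$$

$$x_{k+1}=P_X[x_k+\lambda_kd_k],\qquad \bar d_k=\frac{x_{k+1}-x_k}{\lambda_k},\qquad \bar c_k=c_k-\Big(1-\frac2q\Big)(f_k-w_k).$$

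Evaluate $f_{k+1}$ and $g_{k+1}$. If $\|g_{k+1}\|>M$, increase $k$ by one and go to Step 3. Otherwise put $c_{k+1}=\bar c_k$ and

$$d_{k+1}=(1-\alpha_{k+1})\bar d_k-\alpha_{k+1}g_{k+1},\tag{5}$$

where $\alpha_{k+1}$ is given by Step 2(a) if $-g_{k+1}^T\bar d_k>(1-1/q)s_k^2$, and by Step 2(b) otherwise.

*Step 2(a) (Sufficient descent).* Put $t_{k+1}=t_k$. Choose $\alpha_{k+1}=0$, or any other value in $[0,q/t_k]$ for which

$$\|d_{k+1}\|^2\le\min\Big\{s_k^2,\ \|\bar d_k\|^2+\frac{s_k^2}{10t_k}\Big\}.$$

Increase $k$ by one and go to Step 1.

*Step 2(b) (Correction).* Put $t_{k+1}=t_k+1$ and $\alpha_{k+1}=q/t_{k+1}$. Increase $k$ by one and go to Step 1.

*Step 3 (New outer loop).* Put $j=k$, $M=3\|g_k\|$, $t_k=4q^2$, $d_k=-g_k$ and $c_k=f_k+Mr/(10k^2)$. Go to Step 1.

**Remark 1.** Each iteration uses one evaluation, one projection and $O(n)$ further operations. For $d_k\neq0$, the step-length is of type (3) with $\beta_k=\|d_k\|^2/s_k^2\le1$.

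If $X=\mathbb R^n$, then $\bar d_k=d_k$, and the method can be run exactly in the form (2). Indeed, the strict inequality $\|d_k\|<s_k$ holds after Step 3. It is preserved by Step 2(b), by (9) below, and by Step 2(a) with any sufficiently small $\alpha_{k+1}>0$. Hence all $\alpha_k$ may be taken positive. With $\alpha_k=1$ at Step 3, the vectors $d_k/\alpha_k$ then obey (2) with $\psi_k=\alpha_{k-1}(1-\alpha_k)/\alpha_k$.

**Remark 2 (Arbitrary deflection).** Theorem 1 of [22] is stated for any $\psi_k\ge0$ that keep the directions bounded, with restarts being optional. In that generality it fails.

Take $f(x)=|x|$, $X=\mathbb R$, $x_1=1/4$, $\varepsilon=0.1$, $\beta_1=1$ and $\psi_k\equiv2$, with no lower bound and no restarts. VTVM sets $w_1=f_1-\|g_1\|^2/2=-1/4$, so $d_1=-1$ and $x_2=-1/4$. All later targets are below $1/4$. By induction, $g_k=-1$, $d_k=1-2=-1$ and $\lambda_k>0$ for all $k\ge2$. Thus the incumbent value remains $1/4>f^*+\varepsilon$.

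The difficulty is that Lemma 1 of [22] requires all targets since the last reset of the direction to be at least $f^*$, whereas it is applied to a tail of the iterations.

## 3. Convergence analysis

We assume that $g_1\ne0$. Since $t_k\ge4q^2$, Step 1 gives

$$s_k\le\frac M2,\qquad \delta_k=\lambda_ks_k^2=\frac{s_k\omega_k}{4M}=\frac{q\,\omega_k}{4\sqrt{t_k}}.\tag{6}$$

The first lemma shows that the method is well defined, and that corrections are frequent unless the headroom has grown greatly.

**Lemma 1.** *For every $k$,*

$$\omega_k>0,\qquad \|\bar d_k\|\le\|d_k\|\le s_k,\qquad \bar c_k\ge f_k+\tfrac78\omega_k.$$

*Moreover, if $k$ belongs to the outer loop starting at $j$, $m=k-j+1$, and $h\ge\max\{0,\log(\omega_k/\omega_j)\}$, then*

$$\frac1{\sqrt{t_k}}\le\sqrt{\frac{6q}{m}}+\frac{5h}{m}.\tag{7}$$

**Proof.** If $\omega_k>0$, then $\|\bar d_k\|\le\|d_k\|$ because $P_X$ is nonexpansive. Also $\delta_k\le\omega_k/8$ by (6), which gives the bound on $\bar c_k$.

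Put $y_k=1-\|d_k\|^2/s_k^2\le1$. We show by induction that $\omega_k>0$ and $y_k\ge0$. Both hold after Step 3. Suppose that they hold at $k$, and that $k+1$ is in the same outer loop. Write $t=t_k$, $s=s_k$, $\alpha=\alpha_{k+1}$ and

$$b=1-\frac1q+\frac{g_{k+1}^T\bar d_k}{s^2}.$$

Step 2(a) is executed if $b<0$, and Step 2(b) if $b\ge0$.

By convexity, $f_{k+1}\le f_k+\lambda_kg_{k+1}^T\bar d_k$. Together with (6), this yields

$$\omega_{k+1}\ge(1+\xi)\omega_k,\qquad \xi=-\frac{(1-2/q)s^2+g_{k+1}^T\bar d_k}{4Ms}=\frac{1-qb}{4\sqrt t}.\tag{8}$$

Since $\|g_{k+1}\|\le M$, we have $\xi\ge-(s+M)/(4M)\ge-3/8$. Hence $\omega_{k+1}>0$.

Step 2(a) ensures $y_{k+1}\ge0$ by construction. In Step 2(b), expanding (5) and using $M^2=ts^2/q^2$, we get

$$\frac{\|d_{k+1}\|^2}{s^2}\le(1-\alpha)^2(1-y_k)+2\alpha(1-\alpha)\Big(1-\frac1q-b\Big)+\frac{\alpha^2t}{q^2}.$$

The terms that involve neither $y_k$ nor $b$ sum to at most

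$$1-\frac{2\alpha}q+\frac{\alpha^2t}{q^2}\le\frac t{t+1}=\frac{s_{k+1}^2}{s^2}.$$

Consequently,

$$y_{k+1}\ge(1-\alpha)^2y_k+2\alpha(1-\alpha)b\ge0,\tag{9}$$

and the induction is complete.

To prove (7), consider

$$\Psi_k=\log\omega_k+\sqrt{t_k}\,\big(q+y_k/4\big).$$

In Step 2(a), we have $\xi>1/(4\sqrt t)$ and $y_{k+1}\ge y_k-1/(10t)$. Therefore

$$\Psi_{k+1}-\Psi_k\ge\frac1{4\sqrt t+1}-\frac1{40\sqrt t}\ge\frac1{5\sqrt t}.$$

In Step 2(b), we have $\alpha\le1/48$, so (9) gives $0\le1.9\,\alpha b\le y_{k+1}-y_k+2\alpha$. Also, $\log(1+\xi)\ge1.6\min\{\xi,0\}$ for $\xi\ge-3/8$. Using (8) and $q=(t+1)\alpha$, we obtain

$$
\begin{aligned}
\log\frac{\omega_k}{\omega_{k+1}}&\le\frac{0.4\,qb}{\sqrt t}\le\frac{\sqrt{t+1}}4\,(y_{k+1}-y_k+2\alpha)\\
&\le\frac{\sqrt{t+1}\,y_{k+1}-\sqrt t\,y_k}{4}+q\big(\sqrt{t+1}-\sqrt t\big).
\end{aligned}
$$

Thus Step 2(b) does not decrease $\Psi$.

Now $\Psi_k-\Psi_j\le h+(q+\frac14)\sqrt{t_k}$. Between iterations $j$ and $k$, Step 2(a) is therefore executed at most $5h\sqrt{t_k}+5(q+\frac14)t_k$ times. Step 2(b) is executed exactly $t_k-4q^2$ times. Hence $m\le5h\sqrt{t_k}+6qt_k$, and solving this inequality for $1/\sqrt{t_k}$ gives (7). $\square$

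We next show that each direction carries an affine lower bound on $f$ over $X$. Within the outer loop starting at $j$, define

$$E_j=\omega_j+\frac{\delta_j}3,\qquad E_k=(1-\alpha_k)E_{k-1}+\frac{\delta_k}3\quad(k>j),\qquad B_k=\frac{3\omega_j}{s_j^2}+\sum_{i=j}^k\lambda_i.$$

**Lemma 2.** *For every $k$, we have $E_k\le s_k^2B_k/3$, and for every $u\in X$,*

$$\bar c_k-f(u)\ \le\ E_k+d_k^T(u-x_k)-\delta_k\ \le\ E_k+\bar d_k^T(u-x_{k+1}).\tag{10}$$

**Proof.** The bound on $E_k$ is an equality for $k=j$. It persists because $\delta_k=\lambda_ks_k^2$, and because $(1-\alpha_k)s_{k-1}^2\le s_k^2$ after either form of Step 2.

The variational inequality for the projection reads $(d_k-\bar d_k)^T(u-x_{k+1})\le0$. Hence

$$\bar d_k^T(u-x_{k+1})\ge d_k^T(u-x_k)-\lambda_kd_k^T\bar d_k\ge d_k^T(u-x_k)-\delta_k,$$

which is the second inequality in (10).

For the first inequality, note that the subgradient inequality can be written as

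$$c_k-f(u)\le\omega_k-g_k^T(u-x_k).\tag{11}$$

Since $\bar c_k=c_k-\delta_k+2\delta_k/q$, this settles the case $k=j$.

Let $k>j$, and assume (10) at $k-1$. Then $c_k-f(u)\le E_{k-1}+\bar d_{k-1}^T(u-x_k)$. Combining this with (11), with weights $1-\alpha_k$ and $\alpha_k$, gives

$$c_k-f(u)\le(1-\alpha_k)E_{k-1}+\alpha_k\omega_k+d_k^T(u-x_k).$$

By (6) and $\alpha_k\le q/t_k$, we have $\alpha_k\omega_k\le4\delta_k/\sqrt{t_k}\le2\delta_k/q$. Adding $\bar c_k-c_k=-\delta_k+2\delta_k/q$ and using $4/q\le1/3$ proves the assertion. $\square$

Put $\gamma_k=\bar c_k-f^*$. By Lemma 1, $0\le f_k-f^*<\gamma_k$. For $x^*\in X^*$, let

$$\Phi_k(x^*)=\|x_{k+1}-x^*\|^2+2B_k\gamma_k.$$

**Lemma 3.** *Let $x^*\in X^*$. If $k-1$ and $k$ belong to the same outer loop, then*

$$\Phi_k(x^*)\le\Phi_{k-1}(x^*)-\delta_kB_k/3.\tag{12}$$

*Furthermore, for every $k$,*

$$\|x_k-x^*\|\le\|x_1-x^*\|+r\qquad\text{and}\qquad\gamma_k\le s_kD.\tag{13}$$

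**Proof.** By nonexpansiveness of $P_X$, the bound $\|d_k\|\le s_k$, and Lemma 2,

$$
\begin{aligned}
\|x_{k+1}-x^*\|^2&\le\|x_k-x^*\|^2-2\lambda_kd_k^T(x^*-x_k)+\lambda_k\delta_k\\
&\le\|x_k-x^*\|^2-2\lambda_k\gamma_k+\tfrac23\delta_kB_k-\lambda_k\delta_k.
\end{aligned}
$$

Add $2B_k\gamma_k$ to both sides. Since $B_k\ge\lambda_k$ and $\gamma_k\le c_k-f^*-\delta_k/2$, we get

$$\Phi_k(x^*)+\frac{\delta_kB_k}3\le\|x_k-x^*\|^2+2(B_k-\lambda_k)(c_k-f^*).\tag{14}$$

For $k>j$, the right-hand side equals $\Phi_{k-1}(x^*)$. This proves (12).

For $k=j$, put $\rho_j=r/(5j^2)$. Then $\omega_j=s_j\rho_j$ and $B_j-\lambda_j=3\rho_j/s_j$. Since $\|g_j\|\le s_j$,

$$c_j-f^*\le s_j\big(\rho_j+\|x_j-x^*\|\big).\tag{15}$$

The right-hand side of (14) is therefore at most $(\|x_j-x^*\|+3\rho_j)^2$. It follows that every iteration $k$ of this outer loop, including its last, satisfies

$$\|x_{k+1}-x^*\|^2\le\Phi_k(x^*)\le\big(\|x_j-x^*\|+3\rho_j\big)^2.$$

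Because $3\sum_{j\ge1}\rho_j=\pi^2r/10<r$, induction over the outer loops gives $\Phi_k(x^*)\le(\|x_1-x^*\|+r)^2$ for all $k$. This proves the first part of (13).

Finally, let $x^*$ be the optimal solution nearest to $x_1$, and put $z=\|x_{k+1}-x^*\|$. Then $2B_k\gamma_k\le D^2-z^2$, while Lemma 2 gives $\gamma_k\le s_k^2B_k/3+s_kz$. Multiplying by $\gamma_k$, we find

$$\gamma_k^2\le\frac{s_k^2(D^2-z^2)}6+\frac{s_k^2z^2+\gamma_k^2}2\le\frac{s_k^2D^2+\gamma_k^2}2.$$

Hence $\gamma_k\le s_kD$. $\square$

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and attain its minimum over the closed convex set $X$. Then, for every $k\ge1$, Algorithm CTVM satisfies*

$$f(x_k)-f^*\le70\,q^{3/2}\,G_kD\left(\frac1{\sqrt k}+\frac{\log(D/r)}k\right).$$

**Proof.** Fix $k$, and put $h=\log(6k^2D/r)$. For each iteration $i$, let $\pi_i=\gamma_i/M$, where $M$ is the estimate of the outer loop containing $i$. Within an outer loop, $\pi_i$ is nonincreasing.

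Suppose that $i\le k$ is the $m$th iteration of the outer loop starting at $j$. Then $\omega_i\le c_j-f^*$, so (13) and (15) give $\omega_i/\omega_j\le1+D/\rho_j\le e^h$. By (7) and (13),

$$\pi_i\le qD\Big(\sqrt{\frac{6q}m}+\frac{5h}m\Big).\tag{16}$$

Next, suppose that an outer loop starts at $j>1$, so that $M$ is replaced by $M'=3\|g_j\|>3M$. By (6), $\|x_j-x_{j-1}\|\le\omega_{j-1}/(4M)$. Convexity gives $f_j\le f_{j-1}+\|g_j\|\,\|x_j-x_{j-1}\|$. Using $\gamma_{j-1}\ge f_{j-1}-f^*+\frac78\omega_{j-1}$, we obtain

$$\pi_j\le\frac{f_{j-1}-f^*}{3M}+\frac{\omega_{j-1}}{12M}+\frac r{10j^2}\le\frac{\pi_{j-1}}3+\frac r{10j^2}.\tag{17}$$

Let $m_0,m_1,\dots$ be the numbers of iterations among $1,\dots,k$ in the successive outer loops, listed from the most recent backwards. These numbers sum to $k$, so there is a smallest $l$ with $m_l\ge k/2^{l+2}$. The $l$ more recent loops together contain fewer than $k/2$ of these iterations, so each of them starts after iteration $k/2$.

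Apply (16) at the last iteration counted in $m_l$, and then apply (17) $l$ times. This gives

$$\pi_k\le\frac{qD}{3^l}\Big(\sqrt{\frac{6q\,2^{l+2}}k}+\frac{5h\,2^{l+2}}k\Big)+\frac r{k^2}\le qD\Big(\sqrt{\frac{24q}k}+\frac{20h}k\Big)+\frac r{k^2}.$$

Now $h\le\log(D/r)+3\sqrt k$, $r\le D$ and $f_k-f^*\le M\pi_k\le3G_k\pi_k$. The theorem follows because $3(\sqrt{24}\,q^{3/2}+60q+1)\le70q^{3/2}$ for $q\ge12$. $\square$

By (13) the iterates are bounded. Hence $G_\infty=\sup_k\|g_k\|$ is finite, even if the subgradients are unbounded over $X$. Since $M$ more than triples with each new outer loop, there are at most $1+\log_3(G_\infty/\|g_1\|)$ outer loops. In the last one, (7) holds with a fixed $h$, and so

$$\limsup_{k\to\infty}\sqrt k\,s_k\le3\sqrt6\,q^{3/2}G_\infty.\tag{18}$$

**Theorem 2.** *Under the assumptions of Theorem 1, the sequence $\{x_k\}$ converges to a point $x_\infty\in X^*$, and $f(x_k)-f^*=o(1/\sqrt k)$.*

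**Proof.** Consider the last outer loop, starting at $j$. The iterates are bounded and $f_k\to f^*$, so cluster points exist and all of them are optimal. To show that there is only one, we subtract two Lyapunov functions, as in [10].

Let $u$ and $v$ be cluster points. By (12), the nonnegative sequences $\Phi_k(u)$ and $\Phi_k(v)$ converge. So does their difference,

$$\|x_{k+1}-u\|^2-\|x_{k+1}-v\|^2.$$

This difference has both $\|u-v\|^2$ and $-\|u-v\|^2$ as subsequential limits. Hence $u=v$, and $x_k\to x_\infty\in X^*$.

By (12) we also have $\sum_i\delta_iB_i<\infty$. Since $B_i^2-B_{i-1}^2\le2\delta_iB_i/s_i^2$,

$$(s_kB_k)^2\le s_k^2B_j^2+2\sum_{i=j+1}^k\Big(\frac{s_k}{s_i}\Big)^2\delta_iB_i.$$

The sequence $s_k$ is nonincreasing and tends to zero, so the right-hand side tends to zero by dominated convergence. Lemma 2 now gives

$$f_k-f^*\le s_k\big(s_kB_k/3+\|x_k-x_\infty\|\big)=o(s_k),$$

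and (18) completes the proof. $\square$

The same iterates converge faster when $f$ grows away from the solution set.

**Theorem 3.** *In addition to the assumptions of Theorem 1, suppose that*

$$f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^\nu$$

*for all $x\in X$ near $x_\infty$, where $\mu>0$ and $\nu\ge q/(q-2)$. Then, for all sufficiently large $k$,*

$$f(x_k)-f^*\le3\,\mu^{-1/(\nu-1)}\Big(\frac{15\,q^{3/2}G_\infty}{\sqrt k}\Big)^{\nu/(\nu-1)}.$$

**Proof.** We consider only iterations of the last outer loop that are late enough for the growth condition to apply. Put

$$\eta_k=\mu^{-1/(\nu-1)}(2s_k)^{\nu/(\nu-1)}.$$

This is a constant multiple of $t_k^{-a}$, where $a=\nu/(2\nu-2)\le q/4$. Taking $u$ in (10) to be the optimal solution nearest to $x_k$, we get

$$\gamma_k\le E_k+s_k(\gamma_k/\mu)^{1/\nu}\le E_k+\tfrac12\max\{\gamma_k,\eta_k\}.$$

Thus $\gamma_k\le2E_k+\eta_k$, and $V_k=2E_k+\gamma_k$ satisfies $V_k\le4E_k+\eta_k$. Since $\gamma_k=\gamma_{k-1}-(1-2/q)\delta_k$ and $1-2/q\ge2/3$,

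$$V_k\le V_{k-1}-2\alpha_kE_{k-1}\le\Big(1-\frac{\alpha_k}2\Big)V_{k-1}+\frac{\alpha_k}2\eta_{k-1}.$$

We also have $\eta_k\ge(1-\alpha_k/4)\eta_{k-1}$. This is clear after Step 2(a), and after Step 2(b) it follows from $(1-1/t_k)^a\ge(1-1/t_k)^{q/4}\ge1-q/(4t_k)$. Therefore

$$V_k-2\eta_k\le(1-\alpha_k/2)(V_{k-1}-2\eta_{k-1}).$$

Each increase of the counter to a value $t$ contributes the factor $1-q/(2t)$, and $t_k\to\infty$. Hence $V_k\le2\eta_k+O(t_k^{-q/2})\le3\eta_k$ for large $k$. Since $f_k-f^*\le V_k$ and $6\sqrt6<15$, the result follows from (18). $\square$

**Remark 3.** With $q=12$, Theorem 3 covers every $\nu\ge6/5$. In particular, it gives the order $G_\infty^2/(\mu k)$ under quadratic growth. Its exponent is the optimal dimension-free one even for methods that know $\mu$ and $\nu$ [17]. We do not claim a linear rate in the sharp case $\nu=1$.

## 4. A matching lower bound

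Let $H=\log(D/r)$. Theorem 1 gives the order $G_kD/\sqrt k$, which cannot be improved in the worst case [18], for all $k\ge H^2$. We now show that this threshold cannot be lowered to $o(H^2)$. We also show that the coefficient of $H/k$ cannot be made arbitrarily small, whatever constant multiplies $1/\sqrt k$.

By scaling, we take $r=1$ and restrict attention to 1-Lipschitz functions on $X=\mathbb R^n$. A *deterministic first-order method* starts at $x_1=0$ and chooses $x_{k+1}$ as an arbitrary function of the values and subgradients returned at $x_1,\dots,x_k$.

**Theorem 4.** *Let $A\ge1$, and let $k_0:[0,\infty)\to[1,\infty)$ be nondecreasing with $k_0(H)=o(H^2)$ as $H\to\infty$. There is a dimension $n$ in which no deterministic first-order method has the following property: for every $H\ge0$, every 1-Lipschitz convex $f$ having a minimizer of norm at most $e^H$, and every choice of subgradients,*

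$$f(x_k)-f^*\le e^H\Big(\frac A{\sqrt k}+\frac H{4k}\Big)\quad\text{for all }k\ge k_0(H).\tag{19}$$

**Proof.** Put $C=10A$ and $i_0=\lceil k_0(0)\rceil$. Choose an integer $K\ge2i_0$ such that $k_0(C\sqrt k+1)\le k$ for all $k\ge K$, and let $n=2K$. Suppose that some method satisfies (19).

We begin with the classical resisting oracle [18]. For $i=1,\dots,K$, once $x_i$ is announced, choose a unit vector $v_i$ orthogonal to $x_1,\dots,x_i$ and to $v_1,\dots,v_{i-1}$. Return the value and a subgradient of $\max_{l\le i}v_l^Tx$ at $x_i$. These answers are also valid for

$$F(x)=\max_{l\le K}v_l^Tx,$$

and $F(x_i)\ge0$ for $i\le K$. Answer all later queries according to $F$. This defines an infinite sequence $\{x_k\}$.

Let $\Pi$ be the orthogonal projection onto the span of $v_{i_0},\dots,v_K$, which has dimension $p\ge K/2$. Put $R_k=\max_{i\le k}\|\Pi x_i\|$, so that $R_{i_0}=0$. Since a maximum is at least an average,

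$$F(x_i)\ge-R_k/\sqrt p\quad\text{for }i\le k.\tag{20}$$

We show that (19) forces $R_k$ to grow slowly. Suppose that $0\le\tau\le R_k/\sqrt p$ and that $F(x_i)\ge-\tau$ for all $i\le k$. Define

$$\widetilde F(x)=\max\big\{F(x),\ -\tau,\ -\tau+\|\Pi x\|-R_k\big\}.$$

This function is convex and 1-Lipschitz. It attains its minimum $-\tau$ at $-\tau\sum_{l\le K}v_l$, a point of norm $\tau\sqrt K$. It majorizes $F$ and agrees with $F$ at $x_1,\dots,x_k$, so the first $k$ answers are valid for $\widetilde F$. The method therefore produces the same $x_{k+1}$, and

$$R_{k+1}-R_k\le\widetilde F(x_{k+1})-\min\widetilde F.\tag{21}$$

For $i_0\le k<K$, we may take $\tau=0$ and $H=0$. Then (19) and (21) give $R_{k+1}-R_k\le A/\sqrt{k+1}$. Hence $R_K\le2A\sqrt K$.

We claim that

$$\sqrt2\,R_k\le e^{C\sqrt k}\quad\text{for all }k\ge K.\tag{22}$$

This holds for $k=K$ by the preceding bound. Assume it for some $k\ge K$, and take $\tau=R_k/\sqrt p$, as (20) permits. Then $\tau\sqrt K\le\sqrt2R_k\le e^{C\sqrt k}$, so (19) applies at iteration $k+1$ with $H=C\sqrt k$. Using (21) and $\sqrt2(A+C/4)\le C/2$, we obtain

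$$\sqrt2\,R_{k+1}\le e^{C\sqrt k}\Big(1+\frac{\sqrt2\,(A+C/4)}{\sqrt{k+1}}\Big)\le\exp\Big(C\sqrt k+\frac C{2\sqrt{k+1}}\Big)\le e^{C\sqrt{k+1}}.$$

This proves (22).

Finally, fix $k\ge K$, put $H=C\sqrt k+\log2$, and let

$$f(x)=\max\big\{F(x),\,-e^H/\sqrt K\big\}.$$

This 1-Lipschitz convex function has the optimal value $-e^H/\sqrt K$ and a minimizer of norm $e^H$. By (20) and (22), $F(x_i)\ge-e^H/(2\sqrt K)$ for all $i\le k$. Hence the first $k$ answers are valid for $f$, and

$$f(x_k)-f^*\ge\frac{e^H}{2\sqrt K}.$$

Since $k\ge k_0(H)$, inequality (19) implies

$$\frac1{2\sqrt K}\le\frac A{\sqrt k}+\frac{C\sqrt k+\log2}{4k}.$$

As $K$ is fixed, this is false for large $k$. $\square$

**Remark 4.** Theorem 4 concerns guarantees that cover every evaluated point. It does not apply to a method that may make poor trial evaluations and report only its best point. For such methods the dependence on $D/r$ can be doubly logarithmic [3].
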